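# A short proof of the oracle property of robust smooth-threshold estimating equations for longitudinal generalized linear models

Claude

*Autonomous unpublished manuscript*

## Highlights

- One expansion and one fixed-point argument give the existence, rate and limit law of the estimator.
- The nuisance estimators are never differentiated. They need only be continuous and locally uniformly root-$n$ consistent.
- A mild design condition is made explicit, and an example shows that it cannot simply be omitted.

## Abstract

We give a short, self-contained proof of the root-$n$ consistency and oracle property of the robust smooth-threshold estimator of Lv, Yang and Guo (2015). As in their proof, the dimension and the robustness parameter are fixed and the result concerns a local solution. Two kinds of regularity that their proof uses tacitly are stated as assumptions: a design condition, which bounded covariates satisfy, and local regularity in the nuisance parameters and their estimators. Without a design condition the original statement is false. The proof shows that the rescaled equations describe the fixed points of an asymptotically constant map.

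*Keywords:* Fixed point; Generalized estimating equations; Longitudinal data; Oracle property; Robust estimation

## 1. Introduction

Marginal regression models for repeated measurements are commonly fitted by the generalized estimating equations (GEE) of Liang and Zeger (1986). Ueki (2009) showed how an estimating equation can also select variables: each coordinate of the equation is mixed with the constraint that the corresponding coefficient be zero. Lai et al. (2012) applied this device to clustered single-index models, and Li et al. (2013) applied it to longitudinal generalized linear models. Lv et al. (2015) added leverage weights and the exponential score of Wang et al. (2013). They called the result efficient and robust smooth-threshold GEE (ERSGEE). Their main result, stated as two theorems, is that the estimator is $\sqrt n$-consistent and has the oracle property of Fan and Li (2001). Fu et al. (2020) studied a version with Tukey's score and growing dimension.

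The proof of Lv et al. (2015) has two stages. The rate comes from a sign argument on a sphere, following Wang (2011), in which six terms are estimated. Normality comes from a second expansion, using derivatives of the nuisance estimators and rate calculations for the threshold matrix. Lai et al. (2012) take the working covariances as known in their theorems and refer to earlier work for the existence of a root. The general contraction argument of Jacod and Sørensen (2018) requires a continuously differentiable estimating function with a uniformly convergent Jacobian. That differentiability can fail here, since the scale is estimated by a median.

Our proof is simpler in three respects.

(i) The nuisance parameters are treated as free variables and their estimators are substituted last. The expansion then needs only a mean, a variance and a Lipschitz bound.

(ii) Variable selection is settled before the equations are solved. The thresholds then contribute a visibly negligible term.

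(iii) A single lemma gives existence, rate and limit law together, for both the initial and the final estimator.

The tools are classical. Uniform local linearity of robust scores is used by Bickel (1975), and the passage from pointwise to uniform convergence by a Lipschitz bound is as in Newey (1991). Finding roots by Brouwer's theorem goes back to Aitchison and Silvey (1958); see also Han (2024, Theorem 7.4). The observation that unbiasedness makes nuisance estimation negligible is in Liang and Zeger (1986). The selection step is that of Ueki (2009) and Lai et al. (2012). Our contribution is their arrangement into a short and complete proof, together with the counterexample.

Section 2 gives the equations and theorems. Section 3 compares our conditions with the printed ones, and Section 4 concludes. The conditions and the entire proof are in the Appendix.

## 2. Methodology

### 2.1. The robust smooth-threshold estimating equations

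Subjects $i=1,\dots,n$ are independent. Subject $i$ has responses $y_{i1},\dots,y_{im_i}$ and an $m_i\times p$ covariate matrix $X_i$ with rows $x_{ij}^T$. Put $\mu_{ij}(\beta)=g(x_{ij}^T\beta)$. The response $y_{ij}$ has mean $\mu_{ij}(\beta_0)$ and variance $\phi_0v(\mu_{ij}(\beta_0))$, where $\beta_0$ is interior to the parameter set and $\phi_0>0$. The dimension $p$ and the constants $\gamma,\tau>0$ are fixed.

Let $\psi_\gamma(t)=-(2t/\gamma)e^{-t^2/\gamma}$. Let $w_{ij}\in[0,1]$ be weights determined by the covariates, such as Mallows weights. Define

$$
h_{ij}(\mu,\phi)=w_{ij}\{\psi_\gamma(r_{ij})-C_{ij}(\mu,\phi)\},\qquad r_{ij}=\frac{y_{ij}-\mu}{\sqrt{\phi v(\mu)}}. \tag{1}
$$

Here $C_{ij}(\mu,\phi)$ is the expectation of $\psi_\gamma(r_{ij})$ when the response has mean $\mu$, with $\phi$ acting only as a standardizing constant. Thus $|C_{ij}|\le\sup|\psi_\gamma|$ and

$$
E\,h_{ij}(\mu_{ij}(\beta_0),\phi)=0\quad\text{for every }\phi>0. \tag{2}
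$$

Let $\mu_i$ and $h_i$ be the vectors with entries $\mu_{ij}(\beta)$ and $h_{ij}(\mu_{ij}(\beta),\phi)$. Put $D_i=\partial\mu_i/\partial\beta^T$, $A_i=\phi\operatorname{diag}\{v(\mu_{ij})\}$ and $V_i=R_i(\alpha)A_i^{1/2}$, where the working correlation $R_i(\alpha)$ may be misspecified. The estimating function is

$$
U_n(\beta,\eta)=\sum_{i=1}^nQ_ih_i,\qquad Q_i=D_i^TV_i^{-1}. \tag{3}
$$

The vector $\eta$ collects the nuisance parameters that are replaced by an estimator $\hat\eta(\beta)$. Equation (7) of Lv et al. (2015) displays only the substitution of $\hat\alpha(\beta,\hat\phi(\beta))$ for $\alpha$, which corresponds to $\eta=\alpha$ and $\phi=\phi_0$. Their algorithm also inserts $\hat\phi(\beta)$ in $A_i$, which corresponds to $\eta=(\alpha,\phi)$. We cover both cases. In the first, all derivatives in $\phi$ below are to be ignored.

Write $\hat U_n(\beta)=U_n(\beta,\hat\eta(\beta))$. Given an initial estimator $\hat\beta^{(0)}$ and $\lambda=\lambda_n>0$, set

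$$
\hat\delta_j=\min\{1,\lambda/|\hat\beta_j^{(0)}|^{1+\tau}\},\qquad \hat\Delta=\operatorname{diag}(\hat\delta_1,\dots,\hat\delta_p),
$$

with $\hat\delta_j=1$ if $\hat\beta_j^{(0)}=0$. The ERSGEE are

$$
(I_p-\hat\Delta)\hat U_n(\beta)+\hat\Delta\beta=0. \tag{4}
$$

### 2.2. Asymptotic properties

Let $\mathscr A_0=\{j:\beta_{0j}\ne0\}$ and $\mathscr A=\{j:\hat\delta_j\ne1\}$. An index set used as a subscript selects a subvector or a principal submatrix. The limit $\eta_0$ and the matrices $\Sigma$ and $B$ are defined in the Appendix, and $Z_n=n^{-1/2}U_n(\beta_0,\eta_0)$.

The score redescends, so the equations may have distant roots. As in the proof of Lv et al. (2015), the assertions concern local ones. A *$\sqrt n$-consistent solution* is a sequence of random vectors that solves the equations with probability tending to one and differs from $\beta_0$ by $O_p(n^{-1/2})$.

**Theorem 1.** *Under the conditions in the Appendix, $\hat U_n(\beta)=0$ has a $\sqrt n$-consistent solution. Let $\hat\beta^{(0)}$ be such a solution, or any other $\sqrt n$-consistent estimator. Then there is a sequence $\hat\beta_{\lambda,\tau}$ that solves (4) with probability tending to one and satisfies*

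$$
\|\hat\beta_{\lambda,\tau}-\beta_0\|=O_p(n^{-1/2}).
$$

**Theorem 2.** *In the setting of Theorem 1, let $\hat\beta_{\lambda,\tau}$ be any $\sqrt n$-consistent solution of (4). Then*

(a) $P(\mathscr A=\mathscr A_0)\to1$;

(b) $\sqrt n(\hat\beta_{\lambda,\tau}-\beta_0)_{\mathscr A_0}=-\Sigma_{\mathscr A_0}^{-1}Z_{n,\mathscr A_0}+o_p(1)\xrightarrow{d}N\big(0,\ \Sigma_{\mathscr A_0}^{-1}B_{\mathscr A_0}(\Sigma_{\mathscr A_0}^{-1})^T\big)$.

**Remark 1.** For symmetric $\Sigma$, the covariance in (b) is the one printed by Lv et al. (2015). We keep the transpose because unequal weights can make $\Sigma$ nonsymmetric. By Lemma 2 below, a $\sqrt n$-consistent solution of the unthresholded equations in the true submodel has the same expansion. It therefore differs from $\hat\beta_{\lambda,\tau}$ by $o_p(n^{-1/2})$.

## 3. Issues in the regularity conditions

Several assumptions of Lv et al. (2015) are not needed: the fourth moments in their (C1), and their moment and Lyapunov conditions (C3) and (C5). Their requirement $\sqrt n\lambda\to0$ is relaxed to $\lambda\to0$. The conditions of Fu et al. (2020) also omit that requirement. In the other direction, we state two things that the printed conditions leave out.

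The first concerns the nuisance parameters. Consistency of $\hat\eta$ at the single point $\beta_0$ would say nothing about (4) elsewhere, so we take (C2) to hold uniformly on $n^{-1/2}$-neighbourhoods of $\beta_0$, with $\hat\eta$ continuous there. Lv et al. (2015) differentiate the plugged-in estimator in $\beta$ and treat its derivative as $O_p(1)$. Such a bound near $\beta_0$, with root-$n$ consistency at $\beta_0$, implies our version. They also differentiate $R_i(\alpha)^{-1}$, for which we assume a uniform Lipschitz bound. When $\phi$ is estimated inside $A_i$, the smoothness of $C_{ij}$ in (C4) refers to both of its arguments.

The second is the design condition (D). It holds for bounded covariates. It also holds almost surely for independent, identically distributed designs with $E(\|X_i\|^2+\|D_i(\beta_0)\|^2)<\infty$. The printed conditions say only that the covariates are fixed, and this is not enough.

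**Example 1.** Take $p=m_i=1$, $g(t)=t$, $v\equiv1$, $R_i=1$, $\hat\phi=\phi_0=1$ and $\gamma=2$. Let $y_i=x_i+\varepsilon_i$ with independent errors, so that $\beta_0=1$.

- If $i=k^3$, let $x_i=k^2$ and let $\varepsilon_i$ be standard normal.
- Otherwise, let $x_i=(-1)^i$ and let $\varepsilon_i=\pm1$ with equal probabilities.

All errors are symmetric with variance one, and $C_i=0$. Use the Mallows weights with location $0$ and scale $1$, namely $w_i=\min\{1,b/|x_i|\}$, where $b^2$ is the $0.95$ quantile of $\chi_1^2$.

The function $\psi_2'(t)=(t^2-1)e^{-t^2/2}$ vanishes at $\pm1$ and has mean $-2^{-3/2}$ under the normal law. Hence only the cubes contribute to $\Sigma$. Since $|w_ix_i|\le b$, only the other indices contribute to $B$. This gives

$$
\Sigma=2^{-3/2}b\,\lim_n n^{-1}\sum_{k^3\le n}k^2=2^{-3/2}b/3>0,\qquad B=e^{-1}.
$$

The summands of $U_n$ are uniformly bounded and have positive variances. All the printed conditions (C1)–(C8) therefore hold, for any $\lambda$ allowed by (C8).

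Taylor's formula for the non-cubes, and boundedness for the cubes, give

$$
U_n(\beta)=U_n(1)+O\{n(\beta-1)^2\}+O(n^{1/3}).
$$

So $n^{-1/2}U_n(\hat\beta)\xrightarrow{d}N(0,e^{-1})$ for every sequence $\hat\beta=1+O_p(n^{-1/2})$. With probability tending to $1/2$, both $U_n(\hat\beta)$ and $\hat\beta$ are positive. The left side of (4) is a convex combination of these two numbers and then cannot vanish. Thus (4) has no $\sqrt n$-consistent solution, whatever the initial estimator. Theorems 1 and 2(b) both fail if (D) is omitted.

## 4. Concluding remarks

Under the stated conditions, the oracle property follows from the local linearity of the estimating function and the consistency of the initial estimator. Settling selection first also avoids a difficulty in the original sign argument. Its leading term $u^T(I_p-\hat\Delta)\Sigma u$ vanishes when $u$ is supported on the discarded coordinates, so it is not positive on the whole sphere. Like the theorems of Lv et al. (2015), ours do not cover growing dimension or the data-driven choice of $\gamma$ and $\lambda$.

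## Appendix

We keep the labels of Lv et al. (2015) for the conditions that we use. A subscript $0$ denotes evaluation at $\theta_0=(\beta_0,\eta_0)$, and $\Gamma_{0,i}=E(\partial h_i/\partial\mu_i^T)$ at that point.

**(C1)** The covariates are nonrandom and $\sup_i m_i<\infty$.

**(C2)** There is $\eta_0$, equal to $\alpha_0$ or $(\alpha_0,\phi_0)$, with the following property. For each $M$, on the ball $\|\beta-\beta_0\|\le Mn^{-1/2}$, the map $\hat\eta$ is continuous with probability tending to one and $\sup\|\hat\eta(\beta)-\eta_0\|=O_p(n^{-1/2})$. Near $\alpha_0$, the matrices $R_i(\alpha)^{-1}$ are bounded and Lipschitz, uniformly in $i$.

**(C4)** For some $c>0$, we have $c\le v(\mu_{ij}(\beta))\le1/c$ for all $i,j$ and all $\beta$ near $\beta_0$. The second derivatives of $g$, $v$ and the $C_{ij}$ are uniformly bounded on fixed intervals containing the corresponding linear predictors and means, for $\phi$ near $\phi_0$.

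**(C6)** $n^{-1}\sum_iQ_{0,i}\Gamma_{0,i}D_{0,i}\to\Sigma$, where $u^T\Sigma u>0$ for $u\ne0$.

**(C7)** $n^{-1}\sum_iQ_{0,i}\operatorname{cov}(h_{0,i})Q_{0,i}^T\to B$, a positive definite matrix.

**(C8)** $\lambda\to0$ and $n^{(1+\tau)/2}\lambda\to\infty$.

**(D)** The numbers $a_i=1+\|X_i\|+\|D_{0,i}\|$ satisfy $\sum_{i\le n}a_i^2=O(n)$ and $\max_{i\le n}a_i=o(\sqrt n)$.

**Remark 2.** Condition (D) gives

$$
\sum_{i\le n}a_i^3=o(n^{3/2}),\qquad \sum_{i\le n}a_i^4=o(n^2). \tag{A.1}
$$

Condition (C4) also bounds the first derivatives of $C_{ij}$ and $v$ at the means. For $C_{ij}$, this is because the function and its second derivatives are bounded. For $v$, use the bound on $v''$ on bounded sets, and $0\le v(\mu\pm1)\le v(\mu)\pm v'(\mu)+\sup|v''|$ for large $|\mu|$.

We use two classical results. *Brouwer's theorem* says that a continuous map of a closed Euclidean ball into itself has a fixed point. *Lyapunov's theorem* says that $n^{-1/2}\sum_i\xi_{ni}\xrightarrow{d}N(0,B)$ if the $\xi_{ni}$, $i\le n$, are independent and centred, $n^{-1}\sum_i\operatorname{cov}(\xi_{ni})\to B$, and $n^{-3/2}\sum_iE\|\xi_{ni}\|^3\to0$.

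**Lemma 1.** *We have $Z_n\xrightarrow{d}N(0,B)$ and, for every $M$,*

$$
\sup_{\|u\|\le M}\big\|n^{-1/2}\hat U_n(\beta_0+n^{-1/2}u)-Z_n-\Sigma u\big\|=o_p(1). \tag{A.2}
$$

**Proof.** Fix $L$ and let $\theta=(\beta,\eta)=\theta_0+n^{-1/2}t$, where $t=(u,e)$ and $\|t\|\le L$. For large $n$, the constants in $O(\cdot)$ below are nonrandom and independent of $i$, $n$ and $t$. Write $\operatorname{Lip}$ for the Lipschitz constant in $\theta$ on this ball.

The rows of $D_i$ are $g'(x_{ij}^T\beta)x_{ij}^T$. Hence $\operatorname{Lip}D_i=O(a_i^2)$ and $D_i=D_{0,i}+O(a_i^2/\sqrt n)=O(a_i)$, so $\operatorname{Lip}\mu_i=O(a_i)$. The first two derivatives of $r_{ij}$ in $(\mu,\phi)$ are $O(1+|r_{ij}|)$, while $\psi_\gamma'$ and $\psi_\gamma''$ decay faster than any power. So $h_{ij}$ and its first two derivatives in $(\mu,\phi)$ are $O(1)$, whatever the value of $y_{ij}$. Thus $h_i$ is bounded with Lipschitz constant $O(a_i)$, and the same holds for $V_i^{-1}$ by (C2) and (C4). Taking products,

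$$
\|Q_i\|+\|Q_ih_i\|=O(a_i),\qquad \operatorname{Lip}Q_i+\operatorname{Lip}(Q_ih_i)=O(a_i^2). \tag{A.3}
$$

The first assertion now follows from Lyapunov's theorem, by (2), (C7) and (A.1).

For the second, consider

$$
T_n(t)=n^{-1/2}\{U_n(\theta)-U_n(\theta_0)\}-\Sigma u.
$$

By (2), $Eh_i$ and its derivative in $\phi$ vanish at $(\mu_{0,i},\phi_0)$. Derivatives pass under the expectation because they are bounded. Also $\mu_i-\mu_{0,i}=n^{-1/2}D_{0,i}u+O(a_i^2/n)$. Taylor's formula in $(\mu,\phi)$ therefore gives

$$
Eh_i=n^{-1/2}\Gamma_{0,i}D_{0,i}u+O(a_i^2/n).
$$

Multiply by the nonrandom matrix $Q_i=Q_{0,i}+O(a_i^2/\sqrt n)$, which is $O(a_i)$, and sum. By (C6) and (A.1),

$$
ET_n(t)=\Big(n^{-1}\sum_iQ_{0,i}\Gamma_{0,i}D_{0,i}-\Sigma\Big)u+O\Big(n^{-3/2}\sum_ia_i^3\Big)\to0.
$$

By (A.3), the $i$th random summand of $T_n$ vanishes at $t=0$ and has Lipschitz constant $O(a_i^2/n)$ in $t$. This has two consequences. First, by independence,

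$$
E\|T_n(t)-ET_n(t)\|^2=O\Big(n^{-2}\sum_ia_i^4\Big)\to0,
$$

so $T_n(t)=o_p(1)$ for each $t$. Second, $T_n$ has Lipschitz constant $O(1)$ by (D). The supremum of $\|T_n\|$ over $\|t\|\le L$ thus exceeds its maximum over a finite $\epsilon$-net by at most $O(\epsilon)$. Since $\epsilon$ is arbitrary, $\sup_{\|t\|\le L}\|T_n(t)\|=o_p(1)$.

Finally, the vector in (A.2) is $T_n(u,e)$ with $e=\sqrt n\{\hat\eta(\beta_0+n^{-1/2}u)-\eta_0\}$. By (C2), for large $L$ and $n$, the bound $\|(u,e)\|\le L$ holds simultaneously for all $\|u\|\le M$ with probability as close to one as we wish. This proves (A.2). □

**Lemma 2.** *Let $\mathscr S\supseteq\mathscr A_0$ be a fixed index set, and let $G_n=o_p(\sqrt n)$ be a random square matrix indexed by $\mathscr S$. The system*

$$
\hat U_{n,\mathscr S}(\beta)+G_n\beta_{\mathscr S}=0,\qquad \beta_{\mathscr S^c}=0 \tag{A.4}
$$

*has a $\sqrt n$-consistent solution. Every such solution $\hat\beta$ satisfies*

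$$
\sqrt n(\hat\beta-\beta_0)_{\mathscr S}=-\Sigma_{\mathscr S}^{-1}Z_{n,\mathscr S}+o_p(1).
$$

**Proof.** The case of empty $\mathscr S$ is trivial. Otherwise $\Sigma_{\mathscr S}$ is invertible by (C6). Put $c_n=-\Sigma_{\mathscr S}^{-1}Z_{n,\mathscr S}$, which is $O_p(1)$. Since $\beta_0$ vanishes off $\mathscr S$, the vectors that vanish off $\mathscr S$ are $\beta=\beta_0+n^{-1/2}(u,0)$ with $u\in\mathbb R^{\mathscr S}$. Such a $\beta$ solves (A.4) exactly when $u$ is a fixed point of

$$
\Phi_n(u)=u-n^{-1/2}\Sigma_{\mathscr S}^{-1}\{\hat U_{n,\mathscr S}(\beta)+G_n\beta_{\mathscr S}\}.
$$

By (A.2), this map is asymptotically constant:

$$
\sup_{\|u\|\le M}\|\Phi_n(u)-c_n\|=o_p(1)\quad\text{for every }M. \tag{A.5}
$$

Since $c_n=O_p(1)$, (A.5) and (C2) show that, with probability tending to one, $\Phi_n$ maps the closed unit ball centred at $c_n$ continuously into itself. Brouwer's theorem gives a fixed point in that ball. For a measurable choice, take the lexicographically smallest one, and take $0$ off this event. The resulting sequence is $O_p(1)$.

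Conversely, suppose that $\hat u=O_p(1)$ is a fixed point with probability tending to one. Then (A.5) gives $\hat u=c_n+o_p(1)$. □

**Proof of Theorems 1 and 2.** Lemma 2 with $\mathscr S=\{1,\dots,p\}$ and $G_n=0$ gives a $\sqrt n$-consistent solution of $\hat U_n(\beta)=0$.

Let $\hat\beta^{(0)}$ be any $\sqrt n$-consistent estimator. For $j\notin\mathscr A_0$, (C8) gives

$$
\frac{|\hat\beta_j^{(0)}|^{1+\tau}}{\lambda}=\frac{O_p(1)}{n^{(1+\tau)/2}\lambda}=o_p(1),
$$

so $P(\hat\delta_j=1)\to1$. For $j\in\mathscr A_0$, we have $\hat\beta_j^{(0)}\xrightarrow{p}\beta_{0j}\ne0$ and $\lambda\to0$, so $\hat\delta_j=o_p(1)$. This proves Theorem 2(a).

On the event $\mathscr A=\mathscr A_0$, divide row $j\in\mathscr A_0$ of (4) by $1-\hat\delta_j$. The equations become (A.4) with

$$
\mathscr S=\mathscr A_0,\qquad G_n=\operatorname{diag}\{\hat\delta_j/(1-\hat\delta_j):j\in\mathscr A_0\}.
$$

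Set $G_n=0$ off this event, so that $G_n=o_p(1)$. Lemma 2 gives the solution asserted in Theorem 1 and the expansion in Theorem 2(b). The normal limit follows from $Z_n\xrightarrow{d}N(0,B)$. □
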